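# Swimming in Trees: The Complexity of the Limit of an Extensive-Form Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hakim, Milionis, Papadimitriou and Piliouras gave efficient algorithms for the sink equilibria of a normal-form game, and for the probabilities with which its Conley-Markov chain reaches them from a pure profile. They asked what can be done in the extensive form. We show how far the two results extend. Without chance moves, the sink equilibria of a game tree can be found in polynomial time. Yet approximating the hitting probabilities is PSPACE-complete, already with three players, perfect recall, two sinks and the uniform prior over pure profiles. Three players are necessary unless the polynomial hierarchy collapses: for two players without chance the problem is NP-hard, but it has a randomized approximation scheme with an NP oracle. Finally, one chance node makes membership in a sink PSPACE-complete, even for two players with perfect information and generic payoffs written in binary.

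**Keywords:** Sink Equilibria · Extensive-Form Games · PSPACE-Completeness.

## 1 Introduction

Papadimitriou and Piliouras [20] proposed that a game be understood through the long-run behavior of its players. Hakim, Milionis, Papadimitriou and Piliouras [9] made this proposal algorithmic. For a game in normal form they find the *sink equilibria*, the minimal sets of pure profiles that no weakly improving deviation can leave. They also compute the *limit hitting probabilities*, which say how likely each sink is to be reached from a given pure profile. In the underlying Markov chain, a deviation has probability proportional to its gain, and a tie has an infinitesimal probability $\epsilon$.

Tractability is a main attraction of this theory, and games with sequential moves are usually given as trees, whose normal forms are exponentially large. It is remarked in [9] that the PSPACE-hardness of sink equilibria in graphical games carries over to the extensive form, and the last open problem there asks what can be computed despite this. But the natural encoding of a graphical game as a tree uses chance moves, imperfect information and unboundedly many players.

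> *Question 1: Which game trees have sink equilibria that are easy to find?*

> *Question 2: When the sinks are easy to find, is it also easy to tell which one will be reached?*

The ties of [9] are central here, because a player is indifferent to all of his choices off the path of play. We shall see that, without chance, this makes those choices irrelevant to the sinks. The Markov chain, however, takes a tie only with probability $\epsilon$, so the same choices can serve as the memory of a long computation.

### Our contributions

- Without chance moves, the sink equilibria can be computed in polynomial time for any number of players (Theorem 1). This is a short observation.
- Our main lower bound answers Question 2 negatively, unless P = PSPACE. In three-player trees with perfect recall, no chance moves and exactly two sinks, it is PSPACE-hard to tell whether a hitting probability is exponentially close to 0 or to 1. This holds both from a given pure profile and from a uniformly random one (Theorem 2).
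- For two players without chance, approximating the hitting probabilities from a pure profile is NP-hard (Theorem 3). It can be done, to small relative error, in randomized polynomial time with an NP oracle (Theorem 4). So the number of players in Theorem 2 is optimal unless the polynomial hierarchy collapses.
- With one chance node, membership in a sink is PSPACE-complete for two-player trees of perfect information and depth four, with payoffs in binary (Theorem 5). The reduction tolerates perturbations of the payoffs. In these games, backward induction finds a Nash equilibrium in one pass.

All results concern the better-or-equal response graph and the Markov chain of [9] on pure profiles. We make no claim about priors over mixed profiles.

### Related work

**Sink equilibria.** The concept is due to Goemans, Mirrokni and Vetta [8]. The closest lower bounds are the PSPACE-hardness results of Fabrikant and Papadimitriou [6] for graphical games, and of Mirrokni and Skopalik [17] for anonymous games, market games and other classes. There the number of players grows with the input, and the difficulty lies in recognizing the sinks. In Theorem 2 there are three players and both sinks are known.

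**Dynamics on trees.** Drift at unreached information sets, the idea behind Theorem 1, was studied by Nöldeke and Samuelson [18]. Kukushkin [14], Le Roux and Pauly [15], and Brihaye et al. [3] study the termination of restricted improvement dynamics under perfect information. Two-player trees without chance also mark a boundary of tractability for extensive-form correlated equilibria [22].

**Continuous dynamics.** The replicator dynamics is Turing complete [1]. Hirota [11] recently showed that its basin probabilities under the uniform mixed prior can be noncomputable in bimatrix games. These results concern the noiseless flow on mixed profiles of a normal-form game, where the quantities studied here are computable in polynomial time.

## 2 Preliminaries

A game tree $\Gamma$ is given explicitly, with rational payoffs $u_i(\ell)$ at its $L$ leaves. Its description has $n$ bits. No play meets an information set twice. A pure strategy of player $i$ selects an action at each of his information sets, and $S_i$ is the set of these strategies. Payoffs of profiles are expectations over the chance moves.

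We apply the definitions of [9] to the normal form of $\Gamma$. The graph $B(\Gamma)$ has an edge for each unilateral deviation that does not lower the deviator's payoff. The edge is *regular* if he gains, and a *tie* otherwise. The *sinks* are the strongly connected components with no outgoing edge.

The *Conley-Markov chain* $\mathrm{CMC}(\Gamma)$ takes each tie edge with probability $\epsilon$. It divides the remaining probability among the regular edges in proportion to their gains, and stays put with that probability if there are none. We write $h(s,Z)$ for the limit, as $\epsilon\to0$, of the probability of reaching the sink $Z$ from the profile $s$.

Both problems can be solved in polynomial space. For membership in a sink this is Savitch's theorem. By Cramer's rule, a hitting probability is a ratio of determinants of exponentially large matrices over $\mathbb Z[\epsilon]$. Such determinants can be computed in space polylogarithmic in the size of the matrix [2], and their lowest-order terms give the limit.

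Let $S_i(\ell)$ be the set of strategies of $i$ that agree with all his actions on the path to the leaf $\ell$. Its size is a product of numbers of actions, and membership in it is easy to test.

**Theorem 1.** *If $\Gamma$ has no chance moves, each sink consists of all profiles whose outcome lies in a certain set of leaves. These sets can be computed in polynomial time.*

*Proof.* The profiles with outcome $\ell$ form the box $\prod_i S_i(\ell)$, which is strongly connected by tie edges. Contracting each box therefore preserves the sinks. Player $i$ has an edge from the box of $\ell$ to the box of $\ell'\ne\ell$ exactly when $u_i(\ell')\ge u_i(\ell)$ and $S_j(\ell)\cap S_j(\ell')\neq\emptyset$ for all $j\ne i$. The second condition says that the two paths take the same action at every information set of $j$ that they share. So we can build the contracted graph on $L$ nodes and find its sink components. ∎

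The next lemma lets us ignore unlikely moves. Suppose that at every profile outside the sinks, a nonempty set of regular edges is declared *intended*. The *ideal chain* chooses among the intended edges in proportion to their gains.

**Lemma 1.** *Suppose that at each such profile the unintended edges carry at most a fraction $\eta$ of the total gain. If the ideal chain from $s$ reaches a sink in at most $D$ expected steps, and reaches $Z$ with probability $p$, then $h(s,Z)\ge p-\eta D$.*

*Proof.* Couple the ideal chain with $\mathrm{CMC}(\Gamma)$ at $\epsilon=0$ until the latter takes an unintended edge. They separate before reaching a sink with probability at most $\eta D$. So at $\epsilon=0$, the finite paths from $s$ that end on first entering $Z$ have total probability at least $p-\eta D$. The probability of each path is continuous in $\epsilon$, and Fatou's lemma gives the claim. ∎

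## 3 A Lower Bound for the Hitting Probabilities

**Theorem 2.** *Fix a language in PSPACE. From an input word and a number $k$ in unary, one can construct in polynomial time a three-player tree with perfect recall and no chance moves, and a pure profile $s^0$, such that:*

1. *There are exactly two sinks, $Z_{\rm yes}$ and $Z_{\rm no}$.*
2. *If $v$ is the correct answer for the input, then $h(s^0,Z_v)\ge1-2^{-k}$. The average of $h(s,Z_v)$ over all pure profiles $s$ satisfies the same bound.*

### 3.1 Outline of the Construction

Two players, the *scribes*, store configurations of a machine in their off-path choices. The obstacle is that a scribe cannot edit his memory. Whenever he makes a profitable move, his off-path choices are redrawn uniformly at random.

We therefore write by rejection. The third player, the *auditor*, profits from finding a discrepancy between the two memories. When he finds one, he induces one scribe to move, and hence to redraw. When there is none, that scribe holds the successor of the other's configuration, and the scribes exchange roles.

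### 3.2 Definitions

**Tables.** View a polynomial-space machine for the language as a cellular automaton on $\mathbb Z_m$, with alphabet $A$ and local rule $g:A^3\to A$. It halts by writing yes or no in cell 0, and it uses these two symbols at no earlier time.

A *table* is a map $x:\mathbb Z_m\to A^3$, with entries $x(j)_d$ for $d\in\{-1,0,1\}$. There are $Q=|A|^{3m}$ tables. A configuration $c$ has the table $x(j)_d=c(j+d)$. Define
$$F(x)(j)_d=g\big(x(j+d)\big).$$
Then $F$ maps the table of a configuration to the table of its successor. If $y\neq F(x)$, this is witnessed by one cell of $y$ and one cell of $x$.

A table *says* $v\in\{\text{yes},\text{no}\}$ if $x(0)_0=v$. Let $x^0$ be the table of the initial configuration, and let $x^t=F^t(x^0)$. Let $x^T$ be the first of these that says something. The tables $x^0,\dots,x^T$ are distinct, so $T+1\le Q$.

**Modes and stages.** A scribe's *mode* is yes, no, or a pair consisting of a *phase* in $\{0,1,2\}$ and a *color* in $\{0,1\}$. Six pairs of phases are called *stages*, and each has a successor:
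$$00\to01\to11\to12\to22\to21\to11.$$
The *writer* of a stage is scribe 1 if the two phases are equal, and scribe 2 otherwise. The other scribe is the *reader*. Along each arrow, only the writer of the new stage changes phase. The writer's *target* is $x^0$ in stage $00$. In the other stages it is $F$ applied to the reader's table.

**Rules.** A *rule* has a premise, a rank, and an *order*, which names a mode for each scribe. For each pair of modes $(a,b)$ we create rules whose premise includes "the modes are $(a,b)$". If the phases of $(a,b)$ form a stage, the rules are as follows. A scribe who is not mentioned is ordered to keep his mode.

| Rule | Rank | Further premise | Order |
|---|---|---|---|
| Advance | 1 | none | the next writer takes his next phase and keeps his color |
| Retry, for each $j,d$ | 2 | the writer's entry $(j,d)$ differs from that of the target | the writer flips his color |
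| Halt, for each $v$ (not in stage $00$) | 3 | the reader's table says $v$ | scribe 1 takes mode $v$ |

Every other pair $(a,b)$ has a single rule, of rank 1 and with no further premise. It orders $(a,a)$ if $a\in\{\text{yes},\text{no}\}$, and $(\text{no},b)$ otherwise. Each premise refers to at most one cell of each table.

**The game.** Without observing each other, the scribes choose modes and the auditor chooses a rule. To choose a mode, a scribe passes through $k+2$ binary nodes. Stopping at any of them selects phase 0 and color 0. If he never stops, he picks any mode.

If the premise refers to a cell of a scribe's table, that scribe is then told the index of the cell and nothing else. He answers with an element of $A^3$. The auditor receives $K$ times the rank if the premise holds, and 0 otherwise, where $K$ is fixed below. A scribe receives 1 if his mode is the one ordered, and 0 otherwise.

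A scribe remembers how he chose his mode, so the game has perfect recall. *His table* is the list of answers that his strategy prescribes after the choice it actually makes. Among all his strategies with a given mode, the table is uniformly distributed. Let $s^0$ be any profile in stage $00$.

### 3.3 Correctness

A rule is *applicable* if its premise holds for the scribes' current modes and tables. Some rule is always applicable. The auditor is *settled* if he plays an applicable rule of highest rank. Let $Z_v$ be the set of profiles with modes $(v,v)$ in which the auditor plays the rule for $(v,v)$.

**Lemma 2.** *The sinks are $Z_{\rm yes}$ and $Z_{\rm no}$.*

*Proof.* Each $Z_v$ is the box of one leaf, so it is strongly connected. A player who changes his mode or rule there loses payoff, so no edge leaves it.

We show that every profile has a path to one of these sets. If the modes form no stage, let the auditor settle and the scribes obey, in turn. This ends in some $Z_v$. In a stage other than $00$, the reader can change his table along a tie edge so that it says no. The auditor then settles on Halt, scribe 1 obeys, and we are in the first case. In stage $00$, the writer can change his table to $x^0$ along a tie edge, after which Advance leads to stage $01$. ∎

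Consider a profile outside the sinks. If the auditor is not settled, declare his regular edges intended. One of them gains at least $K$, while the scribes' gains sum to at most $N=|S_1|+|S_2|$.

If the auditor is settled, exactly one scribe is disobeying. The regular edges are then the moves of that scribe to the ordered mode, and we declare them all intended. Each gains 1, so his new table is uniform. Thus Lemma 1 applies with $\eta=N/K$.

**Lemma 3.** *From any profile in stage $00$, the ideal chain reaches the correct sink with probability 1, in at most $19Q^2$ expected steps.*

*Proof.* The auditor settles within three moves, and a scribe moves only when the auditor is settled. Suppose that the target is $x^t$ with $t\le T$, and that the reader holds $x^{t-1}$ if $t\geq1$. Then no Halt rule is applicable.

As long as the writer's table differs from $x^t$, the auditor settles on a Retry rule and the writer draws a new table. The reader does not move. Once the writer holds $x^t$, the auditor settles on Advance. The other scribe becomes the writer and makes his first draw, while $x^t$ stays in place.

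By induction, $x^0,\dots,x^T$ are written in turn, each in at most $Q$ expected draws. Three more moves of the scribes follow: one obeys Advance, scribe 1 obeys Halt, and scribe 2 copies his mode. So the scribes make at most $Q^2+3$ moves in expectation. The expected total is at most $4(Q^2+3)+3\le19Q^2$. ∎

*Proof of Theorem 2.* Let $K$ be the least power of two above $19Q^2N2^{k+1}$. It has polynomially many bits, and the tree has $O((k+1)^2m)$ nodes. Lemmas 1–3 give $h(s,Z_v)\ge1-2^{-k-1}$ for every $s$ in stage $00$. A uniformly random strategy of a scribe fails to stop with probability $2^{-k-2}$. So a uniformly random profile is in stage $00$ with probability at least $1-2^{-k-1}$. ∎

*Remark.* The theorem also holds with payoffs in $\{0,1,2,3\}$. Pay the auditor just the rank. Replace one leaf by a path of $\log_2K$ binary nodes of the auditor, all of whose leaves repeat the payoffs of the old leaf. Each of his strategies now has $K$ equivalent copies. His gains again sum to at least $K$ when he is not settled, and the proof is unchanged.

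## 4 The Hitting Probabilities for Two Players

The construction above uses a third player to compare two memories. With two players, we show that one memory can still be tested, but that the problem then lies in the polynomial hierarchy.

**Theorem 3.** *Given a two-player tree with perfect recall, no chance moves and exactly two sinks, a pure profile $s^0$, a sink $Z$, and $k\geq2$ in unary, it is NP-hard to distinguish $h(s^0,Z)\ge1-2^{-k}$ from $h(s^0,Z)\le2^{-k}$.*

**Theorem 4.** *There is a randomized algorithm with an NP oracle that takes a two-player tree without chance moves, a pure profile $s^0$, and $\delta\in(0,1)$, and runs in time polynomial in $n$ and $1/\delta$. With probability at least $2/3$, it outputs every $h(s^0,Z)$ to within a factor $e^{\pm\delta}$.*

In particular, a two-player version of Theorem 2 would imply $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$.

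### 4.1 NP-Hardness

*Proof of Theorem 3.* We make the chain condition on a rare event, as in the postselected computations of [10]. Given a CNF formula $\chi$, introduce a variable $z$ and $k+1$ dummy variables. Let $\psi$ have the clause $\neg z\vee C$ for each clause $C$ of $\chi$, and the clause $z\vee\neg w$ for each variable $w\ne z$. Exactly one satisfying assignment of $\psi$ has $z=0$. At least $2^{k+1}$ have $z=1$ if $\chi$ is satisfiable, and none do otherwise. Let $\psi$ have $q$ variables and $m$ clauses.

The players are one scribe and an auditor. The scribe picks a mode in $\{0,1,\text{yes},\text{no}\}$, and his table is an assignment. Without seeing the mode, the auditor picks one of the following $\rho$ rules, where $c\in\{0,1\}$, $1\le t\le m$ and $v\in\{\text{yes},\text{no}\}$.

| Rule | Premise | Rank | Depth | Mode ordered |
|---|---|---|---|---|
| Literal | mode $c$, and a given literal of clause $t$ is true | $t$ | $2t$ | $c$ |
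| Trap $t$ | mode $c$ | $t$ | $2t+1$ | $1-c$ |
| Output | mode $c$, and $z=1$ (resp. $z=0$) | $m+1$ | $2m+2$ | yes (resp. no) |
| Close | mode $v$ | 1 | 0 | $v$ |

The auditor must confirm a rule of depth $d$ at $rd$ successive binary nodes, or else both players receive 0. After confirmation, the scribe is asked for the one variable in the premise, if there is one. The auditor receives the rank if the premise holds. The scribe receives $K$ if his mode is the one ordered. All other payoffs are 0. The number of the auditor's strategies that choose and confirm a given rule of depth $d$ is proportional to $2^{-rd}$.

The profiles with mode $v$ and its Close rule form a sink $Z_v$. From mode $v$, the auditor can move there directly. From modes 0 and 1, he can move to the applicable Output rule, which the scribe can obey. So there are no other sinks, and every other profile has a regular edge.

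If the scribe has regular edges, declare them intended. Otherwise declare intended the auditor's regular edges to rules of least depth. Lemma 1 applies with
$$\eta=\max\{\rho(m+1)2^{-r},\ (m+1)|S_{\rm auditor}|/K\}.$$

In $s^0$, let the scribe have mode 0 and a table that falsifies $\psi$, and let the auditor fail to confirm. Consider the ideal chain when the mode is 0 or 1, the scribe has no regular edge, and the auditor's payoff is $t-1<m$. The auditor moves to a true literal of clause $t$ if there is one, and to Trap $t$ otherwise. At a trap the scribe changes mode and draws a uniform table, and the auditor's payoff returns to 0. If all clauses hold, the auditor reaches Output, the scribe obeys, and the auditor closes.

So the ideal chain reports the value of $z$ in a uniformly random satisfying assignment of $\psi$. It takes at most $D=(2^q+1)(m+3)$ expected steps. Choose $r$, and then $K$, so that $\eta D\le2^{-k-1}$. Both $r$ and $\log K$ are polynomial. Then $h(s^0,Z_{\rm yes})\ge1-2^{-k}$ if $\chi$ is satisfiable, and $h(s^0,Z_{\rm no})\ge1-2^{-k}$ otherwise. ∎

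### 4.2 Outline of the Algorithm

The chain may run for exponentially long, and for unboundedly long as $\epsilon\to0$, so we cannot simulate it. We compress it instead.

1. When a player moves, his old strategy is discarded. Apart from the current leaf, it influenced this move only through the normalization of the probabilities, that is, through a single number.
2. We round this number to a grid of ratio $1+\gamma$, and record the chain only when the mover changes. This gives a chain with $\mathrm{poly}(n)/\gamma$ states.
3. Errors in the transition probabilities are amplified by the number of states, so a rounding error of order $\gamma$ would be too large. Rounding at random, without bias, makes the error $\gamma^2$.
4. We estimate the transitions of the small chain by approximate counting, and solve it with $\epsilon$ kept symbolic.

### 4.3 Definitions

For nonnegative functions of $\epsilon$, write $f\approx_\alpha f'$ if $e^{-\alpha-o(1)}f'\le f\le e^{\alpha+o(1)}f'$ as $\epsilon\to0$, with the game and the grid fixed. We use two known tools.

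**Lemma 4 (forest formula [7]; see also [19]).** *Consider a walk that chooses edges in proportion to their weights. Suppose it has $M$ nonabsorbing states, each with a path to an absorbing state. Its absorption probabilities do not depend on loops, or on a common factor in the weights leaving a state. If each weight changes by a factor within $e^{\pm\alpha}$, they change by a factor within $e^{\pm2M\alpha}$.*

Indeed, each probability is a ratio of two sums over spanning forests. Each term is a product of $M$ weights of non-loop edges, one leaving each nonabsorbing state.

**Lemma 5 (approximate counting [21, 12]).** *Suppose a circuit maps each string $x$ to a monomial $c(x)\epsilon^{d(x)}$ with rational $c(x)\ge0$. A randomized algorithm with an NP oracle finds a monomial that is $\approx_\alpha\sum_xc(x)\epsilon^{d(x)}$. Its time is polynomial in the circuit size, $1/\alpha$, and the logarithm of the inverse failure probability.*

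The cited results approximate the number of inputs that a circuit accepts. To get this form, find with the oracle the least exponent that has a nonzero coefficient, and discard the other terms. Scale the coefficients by a large power of two and round them to integers. Then count the pairs $(x,t)$ with $1\le t\le c(x)$.

**Pressure.** Scale all payoffs by a common factor to make them integers. Throughout, $j$ is the opponent of $i$. At a profile with outcome $\ell$, let $G_i$ be the total gain of the regular edges of $i$. Let $T_i\ge1$ be the number of his strategies that give him payoff $u_i(\ell)$, including the current one. Both depend only on $(\ell,s_j)$, and both are easily computed as sums over the leaves $\ell'$ with $s_j\in S_j(\ell')$.

The *pressure on $i$* is $(\text{gain},G_i)$ if $G_i>0$, and $(\text{tie},T_i)$ otherwise. We call its two components its *kind* and its *size*. The size lies in $[1,2^{\mathrm{poly}(n)}]$.

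Give each regular edge the weight $\text{gain}/(G_1+G_2)$ and each tie edge the weight $\epsilon$. For each player add a loop of weight $\epsilon$, regarded as a move to his current strategy. By Lemma 4 this walk has the same limit hitting probabilities as $\mathrm{CMC}(\Gamma)$. We work with it from now on, and stop it when it enters a sink. The sinks are known from Theorem 1.

A step of the walk selects a mover $i$ and a leaf $\ell'$ with $s_j\in S_j(\ell')$, and then a *uniform* strategy in $S_i(\ell')$. Put $\Delta=u_i(\ell')-u_i(\ell)$. The probability of selecting $(i,\ell')$ is $\approx_0\phi_i$, where
$$
\phi_i=|S_i(\ell')|\cdot
\begin{cases}
\Delta/(G_1+G_2)&\text{if }\Delta>0,\ G_1+G_2>0,\\
\epsilon&\text{if }\Delta=0,\ G_1+G_2>0,\\
1/(T_1+T_2)&\text{if }\Delta=0,\ G_1+G_2=0,\\
0&\text{otherwise.}
\end{cases}\tag{1}
$$
This depends only on $\ell$, $\ell'$ and the two pressures, and it makes sense for any positive real sizes. As a function of the size $a$ of either pressure, with the kinds fixed, it is constant or has the form $c/(a+b)$ with $b\ge0$.

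**Positions.** A *position* is a triple $v=(i,\ell,s_j)$ with $s_j\in S_j(\ell)$. It means that $i$ has just moved to $\ell$, and that his new strategy is uniform in $S_i(\ell)$ and not yet revealed. The positions form a Markov chain. If $i$ moves again, the next position is $(i,\ell',s_j)$. If $j$ moves, it is $(j,\ell',s_i)$, and we call the step a *handover*.

**Labels.** Let $1/\gamma$ be a positive integer. A *label* is a triple $\tau=(i,\ell,\pi)$, where $\pi$ is a pressure whose size is a power of $1+\gamma$. To cover the possible sizes, $M\le\mathrm{poly}(n)/\gamma$ labels suffice.

At the position $v=(i,\ell,s_j)$, write the size of the pressure on $i$ as $a=\theta a_-+(1-\theta)a_+$, where $a_-\le a<a_+$ are consecutive powers of $1+\gamma$. Let $\theta_v$ put the masses $\theta$ and $1-\theta$ on the labels with sizes $a_-$ and $a_+$ that have the same $i$, $\ell$ and kind.

For $\tau=(i,\ell,\pi)$ and $s_i\in S_i(\ell)$, let $\phi_i(\tau,s_i,\ell')$ and $\phi_j(\tau,s_i,\ell')$ be the values of (1) for the two movers, when the pressure on $i$ is $\pi$ and the pressure on $j$ is the one determined by $(\ell,s_i)$. Define
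$$
J(\tau,\ell')=\sum_{s_i\in S_i(\ell)}\frac{\phi_i(\tau,s_i,\ell')}{|S_i(\ell)|},
\qquad
H(\tau,v')=\frac{\phi_j(\tau,s_i,\ell')}{|S_i(\ell)|}.
$$
Here $v'=(j,\ell',s_i)$ is a position with $s_i\in S_i(\ell)$. For all other positions, $H(\tau,v')=0$. Neither $J$ nor $H$ depends on $s_j$.

We mark a handover from $v$ to $v'$ with a random label $\tau$, chosen with probability proportional to $\theta_v(\tau)H(\tau,v')$.

### 4.4 Algorithm Correctness

**Lemma 6.** *Let $v=(i,\ell,s_j)$ be a position outside the sinks. The probability of a step to the position $(i,\ell',s_j)$ is $\approx_{\gamma^2}\sum_\tau\theta_v(\tau)J(\tau,\ell')$. The probability of a handover to $v'$ with label $\tau$ is $\approx_{\gamma^2}\theta_v(\tau)H(\tau,v')$.*

*Proof.* For every $b\ge0$,
$$
(a+b)\left(\frac{\theta}{a_-+b}+\frac{1-\theta}{a_++b}\right)
=1+\frac{\theta(1-\theta)(a_+-a_-)^2}{(a_-+b)(a_++b)}\in[1,1+\gamma^2].
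$$
So for each $s_i$ and either mover, the true value of (1) is within a factor $e^{\pm\gamma^2}$ of its average over $\tau\sim\theta_v$. Averaging over $s_i$ gives the first claim. It also follows that a handover to $v'$ has probability $\approx_{\gamma^2}\sum_\tau\theta_v(\tau)H(\tau,v')$. The marking divides this probability in proportion to the terms of the sum. ∎

The *events* of a trajectory are the labels of its handovers, in order, followed by the sink it reaches. Let $R(v,\beta)$ be the probability that the first event from $v$ is $\beta$. If the leaf of $v$ lies in a sink $Z$, then $R(v,Z)=1$.

**Lemma 7.** *After polynomially many successful uses of Lemma 5, a monomial $\hat R(v,\beta)\approx_{4L\gamma^2}R(v,\beta)$ can be computed from $(v,\beta)$ in deterministic polynomial time.*

*Proof.* Estimate every $J(\tau,\ell')$ and every $\sum_{v'}H(\tau,v')$ with $\alpha=\gamma^2$. Until the first event, $i$ and $s_j$ do not change. So $R(v,\cdot)$ is the absorption distribution of a walk whose nonabsorbing states are at most $L$ leaves, and whose absorbing states are the events. The loop of $j$ makes a handover possible at every step.

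By Lemma 6, the estimates give all transition probabilities of this walk up to $\approx_{2\gamma^2}$. Solve the estimated walk by Cramer's rule over $\mathbb Q[\epsilon]$, keep the lowest-order terms, and apply Lemma 4. ∎

The events need not form a Markov chain. We may nevertheless treat them as one, by an argument familiar from the aggregation of Markov chains (compare [5]). Fix $\epsilon>0$ and start at $s^0$. Let $\Phi(\tau,\beta)$ be the expected number of times that the event $\tau$ is immediately followed by $\beta$. It is finite, since the absorption time has finite expectation. We keep only the labels that occur with positive probability.

**Lemma 8.** *The walk with weights $\Phi$, started from the distribution of the first event, reaches each sink with the same probability as the original walk.*

*Proof.* Almost every trajectory ends in a sink, so each label has a path of positive $\Phi$-weights to a sink. Fix a sink $Z$, and let $f(\beta)$ be the probability that the $\Phi$-walk from $\beta$ ends in $Z$. Then $\sum_\beta\Phi(\tau,\beta)(f(\beta)-f(\tau))=0$ for each $\tau$. Telescoping along the events of the original walk gives
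$$
\mathbb E f(\text{last event})-\mathbb E f(\text{first event})=\sum_{\tau,\beta}\Phi(\tau,\beta)\big(f(\beta)-f(\tau)\big)=0.
$$
The two expectations are the two probabilities in the statement. ∎

*Proof of Theorem 4.* Use Lemmas 5 and 7 to compute monomials
$$\hat\Phi(\tau,\beta)\approx_{\gamma^2}\sum_{v'}H(\tau,v')\hat R(v',\beta).$$
Let $\nu(v)$ be the expected number of visits to a position $v$ outside the sinks. The Markov property and Lemmas 6 and 7 give
$$
\Phi(\tau,\beta)\approx_{(4L+2)\gamma^2}\Big(\sum_v\nu(v)\theta_v(\tau)\Big)\,\hat\Phi(\tau,\beta).
$$
We do not know the factor in parentheses. But it is positive for every label that occurs, and it does not depend on $\beta$, so by Lemma 4 it can be dropped. Replacing $\Phi$ by $\hat\Phi$ thus preserves the absorption probabilities up to $\approx_{2M(4L+2)\gamma^2}$.

The first step from $s^0$ leads to one of at most $2L$ positions, with probabilities given by (1). (If $s^0$ is in a sink, there is nothing to compute.) Hence $\hat R$ gives the distribution of the first event up to $\approx_{4L\gamma^2}$. All our estimates preserve zeros, so the labels that occur are those reachable from this distribution along positive $\hat\Phi$-weights.

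Solve the $\hat\Phi$-walk on these labels symbolically, and let $\epsilon\to0$. By Lemma 8, the result is within a factor $e^{\pm\alpha}$ of $h(s^0,Z)$, where
$$\alpha=2M(4L+2)\gamma^2+4L\gamma^2\le\mathrm{poly}(n)\cdot\gamma.$$
It remains to choose $\gamma=\delta/\mathrm{poly}(n)$. ∎

### 4.5 Running Time of the Algorithm

The number $M$ and the bit lengths of the grid points are polynomial in $n$ and $1/\delta$. The algorithm uses Lemma 5 $O(M(M+L))$ times, in two rounds, with failure probabilities summing to at most $1/3$. The remaining work consists of determinants of polynomial-size matrices over $\mathbb Q[\epsilon]$, whose entries have polynomial degree and bit length. These can be computed by interpolation.

## 5 A Lower Bound for the Sinks with One Chance Node

Theorem 1 relies on each profile having a single leaf as its outcome. One chance node is enough to make the problem hard.

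**Theorem 5.** *It is PSPACE-complete to decide whether a given profile lies in a sink, and whether a given leaf is reached with positive probability by some profile in a sink. This holds for two-player trees of perfect information and depth four, with payoffs in binary, one chance node and a unique sink. The reduction remains valid if each payoff is changed arbitrarily by at most $1/100$.*

### 5.1 Definitions

A polynomial-space computation can be described by a circuit $F:\{0,1\}^m\to\{0,1\}^m$ with $F(0)=0$, and a string $y^0\ne0$, so that it accepts exactly when the orbit of $y^0$ contains $0$. As in [16], we make the computation undirected. Call a pair $(x,y)$ *valid* if $x=y$ or $x=F(y)$. In a valid pair, the orbit of $x$ contains 0 if and only if the orbit of $y$ does.

We encode validity as a subset sum in the usual way [13]. (Reconfiguration of subset sums under local moves was studied in [4].) Take a NAND circuit for validity in which every input feeds a gate. A gate with inputs $a,b$ and output $c$ is correct exactly when $a+b+2c+t=3$ for some bit $t$. Add an equation saying that the circuit's output is 1, and let $z$ collect the gate and slack bits. No left side exceeds 5, so we can combine the equations as digits in base 6. This gives positive integer weights $w$ and a number $W$ such that
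$$(x,y)\text{ is valid}\iff w\cdot(x,y,z)=W\text{ for some }z.$$

Add a *flag* bit $f$ of weight $W$. Let $e=w\cdot(x,y,z)+Wf$, and let $d$ be the Hamming distance from $(y,f)$ to $(y^0,0)$.

**The game.** Player 1 chooses Out or In. Out pays $(-W-\frac12,\,0)$. After In, chance picks one of the following gadgets uniformly. The payoffs listed are multiplied by the number of gadgets, so that expected payoffs are sums over the gadgets.

- For each bit of $x$, a node at which player 1 sets its value.
- For each bit of $(y,f)$, a node at which player 2 sets its value.
- For each bit of $z$, a node at which player 1 stops or passes. Stopping gives the value 0. After a pass, player 2 sets the value.
- A *pump*, shaped like a gadget for $z$. Stopping pays $(0.1,0)$. A pass followed by 0 pays $(0.2,0)$, and a pass followed by 1 pays $(0,0.1)$.

In the gadget of a bit, both players lose its weight if its value is 1, and nothing otherwise. Player 1 also loses $W+1$ for each bit of $(y,f)$ that differs from $(y^0,0)$. So after In, up to perturbations of at most $0.01$,
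$$U_1=-e-(W+1)d+p_1,\qquad U_2=-e+p_2,\tag{2}$$
where $p_1,p_2\in[0,0.2]$ come from the pump.

Let $s^*$ be the profile with In and $f=1$ in which every other choice is 0 or stop. The given leaf is the one at which $f=1$.

### 5.2 Correctness

**Lemma 9.** *There is a unique sink. It consists of the profiles reachable from those with Out.*

*Proof.* The profiles with Out are strongly connected by ties. After In, player 2 gains by setting $(y,f)$ to zero, unless it is zero already. Then $d\ge1$, so $U_1\le-W-0.79$, and player 1 gains by choosing Out. Thus every profile has a path to Out. ∎

**Lemma 10.** *If a profile with In and $f=1$ is reachable from Out, the computation accepts.*

*Proof.* Take a path up to the first such profile, and consider its part after the last move from Out to In. Just after that move, $U_1\ge-W-0.51$. By (2), $e+(W+1)d\le W+0.72$, so $d=0$ and $e\le W$.

Player 1 cannot change $d$, so by (2) no later move raises $e$ by more than $0.22$. Since $e$ is an integer, it never rises. At the end $f=1$, so $e\ge W$. Therefore $e=W$ throughout.

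It follows that $(x,y)$ is valid at every profile of this part except the last. Initially $y=y^0$, and each move leaves $x$ or $y$ unchanged. So either all strings in these valid pairs have 0 in their orbit, or none does. At the last profile the flag accounts for all of $e$, so $x=0$. The last move was made by player 2, so $x=0$ in the last valid pair too. Hence the orbit of $y^0$ contains 0. ∎

**Lemma 11.** *If the computation accepts, $s^*$ is reachable from Out.*

*Proof.* The pump can run indefinitely through the cycle
$$(\text{stop},0)\to(\text{pass},0)\to(\text{pass},1)\to(\text{stop},1)\to(\text{stop},0).$$
The first three steps gain $0.1$, before perturbation, for players 1, 2 and 1 respectively. The fourth is an off-path tie. So after In, either player can make any change to his choices in the bit gadgets that preserves $e$. He combines it with one of his profitable steps in the pump, and gains at least $0.08$.

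A gadget for $z$ with value 0 can be moved freely among the states $(\text{stop},1)$, $(\text{stop},0)$ and $(\text{pass},0)$, since this preserves $e$. From the first state player 1 can raise its value to 1, and from the last state player 2 can. Either player can lower a value from 1 to 0. After such preparation, player 1 can therefore replace $(x,z)$ in one move by any values that preserve $e$. Player 2 can do the same with $(y,z,f)$.

While Out is played, use ties to set $x=y=y^0$ and $f=0$, with $z$ chosen so that $e=W$. Player 1 then gains by choosing In. The players now alternate the updates $x\leftarrow F(y)$ and $y\leftarrow x$, each time adjusting $z$ to keep $e=W$. Eventually $x=0$. Player 2 then sets $y=0$, $z=0$ and $f=1$, which also preserves $e$. Finally, bring the gadgets for $z$ and the pump to $(\text{stop},0)$. ∎

Lemmas 9–11 prove the hardness of both problems in Theorem 5. Both are in PSPACE by Savitch's theorem. ∎

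## 6 Discussion and Open Questions

The two computations of [9] behave differently on trees. Finding the sinks stays easy as long as there are no chance moves, and can be PSPACE-complete with one chance node. Predicting the sink is hard even without chance: it is equivalent to NP under randomized Turing reductions for two players, and PSPACE-complete for three. Theorem 5 also gives a class of games in which a Nash equilibrium is easy to compute while the sink equilibrium is not.

Several questions remain.

- Our reductions make the chain run for exponentially many steps. Which natural classes of trees are absorbed in polynomially many regular moves?
- Theorem 5 uses large numbers to encode a circuit. What is the complexity when there is one uniform chance node and the payoffs are written in unary?
- Is membership in the sink still hard for two-player zero-sum trees with chance?
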